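\documentclass[11pt,a4paper,reqno]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\cov}{cov}
\newcommand{\St}{\mathcal S}

\begin{document}

\title[Remainder terms in generalized urn models]{Lyapunov-type remainder terms for statistics in regular generalized urn models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent Abstract. We study sums of functions of the frequencies in $s$ independent generalized urn models. The known general error bounds contain, besides the Lyapunov ratio $\beta_d$ of the statistic, additive terms that depend on the model alone. We remove these terms under a regularity condition. It holds, for example, for multinomial schemes in which a bounded number of cells never carries almost all the probability, and so for every fixed distribution with infinite support. For regular models the error of the normal approximation is at most $C(\beta_3+\beta_3^{1/3}\varrho^{2/3})$, where $\varrho\le s$ is a truncated Lyapunov ratio of the model, and this order is optimal. We also obtain integral and local expansions of every order. Their coefficients are moments of a truncated statistic, and their remainder is $C\beta_d$ plus the customary integral of the characteristic function. For centred models with small third Lyapunov ratios, regularity can be replaced in the expansions by the smallness of an exponential term, which is then added to the remainder.

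\bigskip
{\footnotesize\noindent\textbf{Keywords:} Urn models, decomposable statistics, Berry--Esseen bound, asymptotic expansion, infinite occupancy scheme.

\noindent\textbf{AMS Subject Classification:} 60F05, 62E20, 60C05.}

\section{INTRODUCTION}

Many statistics of sampling theory and probabilistic combinatorics are sums of functions of cell frequencies. In multinomial allocation, sampling without replacement, random coverage of a circle and several other schemes, the frequencies are distributed as independent random variables (r.v.s) conditioned on their total.

We work in the setting of Mirakhmedov (2026). Let $\xi_{l,m}$, $1\le l\le s$, $m\ge1$, be independent non-negative integer r.v.s. We call $l$ a type and $m$ a cell. Put $\xi_m=(\xi_{1,m},\dots,\xi_{s,m})$ and $\zeta=(\zeta_1,\dots,\zeta_s)=\sum_m\xi_m$. If $P\{\zeta=n\}>0$, the frequencies of a \emph{generalized urn model} (GUM) are defined by
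\[
\mathcal L(\eta_1,\eta_2,\dots)=\mathcal L(\xi_1,\xi_2,\dots\mid\zeta=n).
\]
Our object is the statistic
\[
R=\sum_m f_m(\eta_m).
\]
The functions $f_m$ may be random, in which case they are independent of each other and of the model.

Rates of normal approximation for such statistics were obtained by Quine and Robinson (1982) for the number of empty cells, by Mirakhmedov et al.\ (2014) for finite GUMs, and by Klein et al.\ (2019) for identically distributed cells. The most general results we know are Theorems 3.2--3.4 of Mirakhmedov (2026). In the notation of Sections 2 and 3, they bound the Kolmogorov distance to the normal law, for $n=E\zeta$, by
\begin{equation}\label{old}
C(s)\Big(\beta_3+\sum_l\varrho_{3,l}+\sum_lB_le^{-M/4s}+M^{-1/2}\Big).
\end{equation}
For $d=4,5$ they also give expansions whose remainder is an integral of the characteristic function (ch.f.) plus
\begin{equation}\label{old2}
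C(s)\Big(\beta_d+\sum_l\varrho_{d,l}+\sum_lB_le^{-M/4s}\Big).
\end{equation}

Only the first term of each bound involves the statistic. The others do not tend to zero when one cell keeps a fixed share of the variance. For this reason the multinomial scheme with fixed probabilities is excluded in Remark 3.2 of that paper. For this scheme there is a central limit theorem without a rate (Theorem 5.1 there), and there are sharp rates for particular occupancy counts; see Hwang and Janson (2008) and Barbour (2009).

We show that for the \emph{regular} models defined in Section 3 no additive term depending on the model alone is needed. The bound \eqref{old} can be replaced by $C(\beta_3+\beta_3^{1/3}\varrho^{2/3})$, which tends to zero with $\beta_3$ and has optimal order. With the expansion of Section 2, \eqref{old2} can be replaced by $C\beta_d$ for every $d\ge3$. These results need only second moments of the $\xi_{l,m}$, and $\zeta$ need not be asymptotically normal. Without regularity, but with small $\varrho_{3,l}$ and a small exponential term, we still obtain all orders and remove the terms $\varrho_{d,l}$.

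Section 2 constructs the expansion. The general results are stated in Section 3 and proved in Section 4. Section 5 treats particular models.

Throughout, $0<B_l^2:=\var\zeta_l<\infty$, and the series $\sum|Ef_m(\xi_m)|$ and $\sum\var f_m(\xi_m)$ converge. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $s$, on the order $d$ and on the regularity parameter $\delta$. We write $\Phi$ for the standard normal distribution function and $I\{\cdot\}$ for an indicator. For a random vector $V$ we put $V^*=V-V'$, where $V'$ is an independent copy of $V$.

\section{CONSTRUCTION OF THE ASYMPTOTIC EXPANSION}

We use the usual projection. Set
\[
x_l=\frac{n_l-E\zeta_l}{B_l},\qquad \Lambda=\sum_mEf_m(\xi_m),\qquad \gamma_l=B_l^{-2}\sum_m\cov(f_m(\xi_m),\xi_{l,m}),
\]
\[
g_m(y)=f_m(y)-Ef_m(\xi_m)-\sum_l\gamma_l(y_l-E\xi_{l,m}),\qquad \sigma^2=\sum_mEg_m^2(\xi_m),
\]
and assume $\sigma>0$. Let $Y_m=g_m(\xi_m)/\sigma$, and let $X_m$ be the vector with coordinates $X_{l,m}=(\xi_{l,m}-E\xi_{l,m})/B_l$. The standardized statistic
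\[
W=\sigma^{-1}\Big(R-\Lambda-\sum_lx_lB_l\gamma_l\Big)
\]
has the law of $\sum Y_m$ given $\zeta=n$. The r.v.s $Z_m=tY_m+\langle\tau,X_m\rangle$ are centred, and
\begin{equation}\label{orth}
\sum_mEZ_m^2=t^2+\|\tau\|^2,\qquad \sum_mEY_mZ_m=t .
\end{equation}

Put $\psi_m(t,\tau)=Ee^{iZ_m}$, $\Psi=\prod_m\psi_m$ and $\Pi=\prod_l[-\pi B_l,\pi B_l]$. Fourier inversion gives the formula of Bartlett (1938):
\begin{equation}\label{bart}
\varphi(t):=Ee^{itW}=\frac1\Theta\int_\Pi e^{-i\langle\tau,x\rangle}\Psi(t,\tau)\,d\tau,\qquad \Theta=\prod_l2\pi B_lP\{\zeta_l=n_l\}.
\end{equation}
Let $\bar Y_m=Y_mI\{|Y_m|\le1\}$. Define $\bar\psi_m$, $\bar\Psi$ and $\bar\varphi$ with $\bar Y_m$ in place of $Y_m$, and let $\bar W$ have the law of $\sum\bar Y_m$ given $\zeta=n$. Then \eqref{bart} holds for $\bar\varphi$ and $\bar\Psi$, and $\bar W$ has moments of all orders.

The terms $\varrho_{d,l}$ in \eqref{old2} come from expanding $\Psi$ in both $t$ and $\tau$. We expand in $t$ only. Let $H_j$ be the Hermite polynomials, so that $e^{yu-y^2/2}=\sum_jH_j(u)y^j/j!$. For an integer $d\ge3$ put
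\[
J=3(d-2),\qquad \mu_j=EH_j(\bar W),\qquad
\mathbb W_d(u)=\Phi(u)-\Phi'(u)\sum_{j=1}^{J-1}\frac{\mu_j}{j!}H_{j-1}(u).
\]
This is a partial sum of the Gram--Charlier series. The coefficient $\mu_j$ involves the joint laws of at most $j$ cells. The Fourier--Stieltjes transform of $\mathbb W_d$ is
\[
\widehat{\mathbb W}_d(t)=e^{-t^2/2}\sum_{j=0}^{J-1}\mu_j\frac{(it)^j}{j!}.
\]
In terms of the operator $\St=\partial_t+t=e^{-t^2/2}\partial_te^{t^2/2}$, we have
\begin{equation}\label{match}
\St^j\bar\varphi(0)=\St^j\widehat{\mathbb W}_d(0)=i^j\mu_j\quad(0\le j<J),\qquad \St^J\widehat{\mathbb W}_d=0.
\end{equation}
The operator $\St$ is the Fourier form of Stein's operator, as in Tikhomirov (1980). Differentiation of $e^{t^2/2}\Psi$ under the integral \eqref{bart} was used by Quine and Robinson (1982) and Klein et al.\ (2019).

\section{THE GENERAL RESULTS}

Set
\[
\beta_d=\sum_mE|Y_m|^d,\qquad b_m=(E|Y_m|^3)^{1/3},\qquad \varrho_{d,l}=\sum_mE|X_{l,m}|^d,
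\]
\[
\varrho_m=E\|X_m\|^2\min(1,\|X_m\|),\qquad \varrho=\sum_m\varrho_m,\qquad L=\beta_3+\sum_mb_m\varrho_m^{2/3}.
\]
Then $\varrho\le\min(s,\sqrt s\sum_l\varrho_{3,l})$, and $L\le\beta_3+\beta_3^{1/3}\varrho^{2/3}$ by H\"older's inequality. As in Mirakhmedov (2026), we write
\[
\chi(a,b)=I\{a<b\}\int_a^b\frac{|\varphi(t)|}t\,dt,\qquad \bar\chi(a,b)=I\{a<b\}\int_a^b|\varphi(t)|\,dt .
\]

For an integer r.v.\ $\xi$, let $v(\xi)$ be the largest $v\ge0$ such that
\[
|Ee^{iu\xi}|^2\le\frac1{1+vu^2}\qquad\text{for }|u|\le\pi .
\]
Letting $u\to0$ shows that $v(\xi)\le\var\xi$. We call a GUM \emph{$(k,\delta)$-regular} if, for each $l$,
\begin{itemize}
\item[(R1)] $\sum_{m\notin A}v(\xi_{l,m})\ge\delta B_l^2$ for every set $A$ of at most $k$ cells;
\item[(R2)] $B_lP\{\zeta_l=n_l\}\ge\delta$.
\end{itemize}
Neither condition involves the $f_m$. Condition (R2) is assumption (A1) of Klein et al.\ (2019). For log-concave $\xi_{l,m}$ with $n=E\zeta$ and $B_l\ge1$, regularity only requires that no $k$ cells carry almost all the variance; see Lemma \ref{lc}.

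\begin{theorem}\label{BE}
If the GUM is $(2s+3,\delta)$-regular, then
\[
\Delta:=\sup_u|P\{W<u\}-\Phi(u)|\le CL\le C\big(\beta_3+\beta_3^{1/3}\varrho^{2/3}\big).
\]
In particular, for fixed $s$ and $\delta$, the condition $\beta_3\to0$ implies asymptotic normality.
\end{theorem}

\begin{theorem}\label{sharp}
There are absolute constants $c,C,\delta>0$ with the following property. For all $\beta,\rho\in(0,c]$ there are a $(5,\delta)$-regular multinomial scheme with $s=1$ and non-random functions $f_m$ such that
\[
\beta_3\le C\beta,\qquad \varrho\le\varrho_{3,1}\le C\rho,\qquad \max_yP\{R=y\}\ge c\big(\beta+\beta^{1/3}\rho^{2/3}\big).
\]
\end{theorem}

Thus the last bound of Theorem \ref{BE} cannot be improved by another standardization, or by any other continuous approximating function.

\begin{theorem}\label{EW}
Let $d\ge3$ and $\beta_d\le1$, and let the GUM be $(9(d-2)+2s,\delta)$-regular. There are constants $c_0$ and $C$ such that, with $T=c_0/(L+\varrho\sqrt L)$,
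\begin{equation}\label{int}
\sup_u|P\{W<u\}-\mathbb W_d(u)|\le C\beta_d+\chi(T,\beta_d^{-1}).
\end{equation}
Moreover $|\mu_j|\le C\beta_d^{j/J}$ for $1\le j<J$.
\end{theorem}

\begin{theorem}\label{LOC}
Under the conditions of Theorem \ref{EW}, let $R$ take its values in a lattice of span $h$. Let $u_y$ be the value of $W$ corresponding to $R=y$. Then, for every point $y$ of the lattice,
\begin{equation}\label{loc}
\Big|\frac\sigma hP\{R=y\}-\mathbb W_d'(u_y)\Big|\le C\beta_d+\bar\chi(T,\pi\sigma/h).
\end{equation}
\end{theorem}

The bounds on $L$ and $\varrho$ show that in these two theorems
\begin{equation}\label{T}
T\ge c\max\big((\beta_3+\varrho)^{-1},\,\beta_3^{-1/6}\big).
\end{equation}

For models that need not be regular we use the quantities of Mirakhmedov (2026):
\[
T_l=\frac1{2s(s+1)^2B_l\varrho_{3,l}},\qquad M=\min_l\inf_{T_l\le u\le\pi}\sum_m\big(1-|Ee^{iu\xi_{l,m}}|^2\big),
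\]
\[
\mathbf T=\min\Big(\frac1{2(s+1)^2\beta_3},\sqrt{\frac M{6s}}\Big).
\]
We also put $\mathcal E=B_1\cdots B_s\,e^{-M/(400s)}$.

\begin{theorem}\label{GEN}
There is $c_1=c_1(s)>0$ with the following property. Let $d\ge3$, $\beta_d\le1$, $n=E\zeta$ and $\mathcal E+\sum_l\varrho_{3,l}\le c_1$. Then \eqref{int} holds, and so does \eqref{loc} in the lattice case, with $\mathbf T$ in place of $T$ and $C(s,d)(\beta_d+\mathcal E)$ in place of $C\beta_d$.
\end{theorem}

\textbf{Remark 3.1.} The exponential term $\mathcal E$ is larger than the one in \eqref{old2}. However, $\varrho_{d,l}\ge cB_l^{2-d}$ for integer r.v.s. So if $M\to\infty$ and $\max_l\ln B_l=o(M)$, then $\mathcal E$ is of smaller order than the terms $\varrho_{d,l}$ that Theorem \ref{GEN} removes. The approximating functions also differ. Ours has conditional moments as coefficients, while that of Mirakhmedov (2026) is written in terms of unconditional moments.

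\textbf{Remark 3.2.} Truncation serves only to avoid moments of order above $d$. If $\beta_d$ is replaced by $\max(\beta_d,\beta_J)$, Theorems \ref{EW}--\ref{GEN} hold with $\mu_j=EH_j(W)$. Indeed, \eqref{eps} below then holds with $\bar Y_m=Y_m$, and the proofs are unchanged.

\textbf{Remark 3.3.} Condition (R1) cannot be omitted from Theorem \ref{BE}. Let $s=1$, let $N$ be even, and put $\xi_m=a_m+(N+1)a_m'$ for $m\le N$, with independent fair Bernoulli r.v.s $a_m,a_m'$. Take $f_m(\xi_m)=a_m$ and $n=E\zeta$. Then (R2) holds and $L=O(N^{-1/2})$, but $R=N/2$ almost surely.

\textbf{Remark 3.4.} For identically distributed cells, the product $\beta_3^{1/3}\varrho_{3,1}^{2/3}$ already appears in the estimate of the conditional mean by Klein et al.\ (2019, Section 4.2), who follow Janson (2001).

\section{PROOFS OF THE GENERAL RESULTS}

In this section $J=1$ for Theorem \ref{BE}, and $J=3(d-2)$ for the expansions. Put $k=3J+2s$, $\sigma_m^2=EY_m^2$, $z=1+|t|+\|\tau\|$ and
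\[
D(t,\tau)=\sum_m(1-|\psi_m|^2),\qquad \omega_m=\max(|\psi_m|,|\bar\psi_m|),
\]
\[
\Omega(t,\tau)=(1+D)^J\sup_{|A|\le J}\prod_{m\notin A}\omega_m .
\]
We have $\sum|\psi_m-\bar\psi_m|\le2\sum P\{|Y_m|>1\}\le2$ and $y\le e^{-(1-y^2)/2}$. Hence
\begin{equation}\label{prod}
\prod_{m\notin A}\omega_m\le Ce^{-D/2}\qquad\text{if }|A|\le k.
\end{equation}
Splitting at $\|X_m\|=1$ and using $\varrho_m\le s$, we also get
\begin{equation}\label{X2}
E\|X_m\|^2\le\varrho_m^{2/3}+\varrho_m\le C\varrho_m^{2/3}.
\end{equation}
A function $F\ge0$ on $[-T,T]\times\Pi$ is called \emph{admissible} if
\[
\sup_{|t|\le T}\int_\Pi F\,d\tau\le C\qquad\text{and}\qquad\int_{-T}^T\int_\Pi F\,d\tau\,dt\le C .
\]

Lemma \ref{der} bounds derivatives of $\Psi$ in terms of $\Omega$, for any GUM. Lemma \ref{maj}, the main step, bounds $\Omega$ for regular models.

\begin{lemma}\label{der}
(i) $|\St\Psi|\le C\min(Lz^2,1+|t|)\,\Omega$.

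(ii) Let $J=3(d-2)$ and $\varepsilon:=\beta_d^{1/J}\le1$. Then, for $1\le j\le J$,
\[
|\St^j\bar\Psi|\le C\min(\varepsilon z^2,1+|t|)^j\,\Omega,\qquad |\Psi-\bar\Psi|\le2\beta_d\min(1,|t|)\,\Omega .
\]
\end{lemma}

\textbf{Proof.} Let $a_m=EY_mZ_m$ and $\St_m=\partial_t+a_m$. By \eqref{orth},
\[
\sum_ma_m=t,\qquad\partial_ta_m=\sigma_m^2,\qquad |a_m|\le\sigma_m(EZ_m^2)^{1/2}\le\sigma_mz .
\]
The first identity gives the Leibniz rule
\begin{equation}\label{leib}
\St^j\bar\Psi=\sum_{j_1+j_2+\dots=j}\frac{j!}{j_1!j_2!\cdots}\prod_m\St_m^{j_m}\bar\psi_m,
\end{equation}
and the same rule for $\St\Psi$. The series of derivatives converge locally uniformly, so termwise differentiation is justified. In each term at most $j$ factors are differentiated.

\emph{Part (i).} We have
\[
\St_m\psi_m=iEY_m(e^{iZ_m}-1-iZ_m)+a_m(\psi_m-1).
\]
Here
\[
|e^{iZ_m}-1-iZ_m|\le2\min(|Z_m|,Z_m^2)\le Cz^2\big(Y_m^2+\min(\|X_m\|,\|X_m\|^2)\big),
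\]
and $|a_m(\psi_m-1)|\le b_mEZ_m^2$. Since $E\min(\|X_m\|,\|X_m\|^2)^{3/2}\le\varrho_m$, H\"older's inequality and \eqref{X2} give
\begin{equation}\label{S1}
\sum_m|\St_m\psi_m|\le CLz^2 .
\end{equation}
This proves the first bound. Next, $\partial_t\psi_m=iEY_m(e^{iZ_m}-\psi_m)$, so
\begin{equation}\label{S0}
\sum_m|\partial_t\psi_m|\le\sum_m\sigma_m(1-|\psi_m|^2)^{1/2}\le\sqrt D .
\end{equation}
The ordinary product rule now gives the second bound.

\emph{Part (ii).} Since $\beta_2=1$, H\"older's inequality gives $\beta_j\le\beta_d^{(j-2)/(d-2)}=\varepsilon^{3(j-2)}$ for $3\le j\le d$. For $j>d$ we have $\sum E|\bar Y_m|^j\le\beta_d=\varepsilon^J$. Therefore
\begin{equation}\label{eps}
\beta_3\le\varepsilon^3,\qquad L\le C\varepsilon,\qquad \sum_m(\sigma_m^j+E|\bar Y_m|^j)\le2\varepsilon^j\quad(3\le j\le J).
\end{equation}
We claim that
\begin{equation}\label{Sj}
\sum_m|\St_m^j\bar\psi_m|\le C(\varepsilon z^2)^j,\qquad1\le j\le J.
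\end{equation}
The operator $\St_m^j$ is a fixed linear combination of the operators $\sigma_m^{2a}a_m^b\partial_t^p$ with $2a+b+p=j$. So $|\St_m^j\bar\psi_m|\le Cz^j(\sigma_m^j+E|\bar Y_m|^j)$, which proves \eqref{Sj} for $j\ge3$.

For $p\le2$ we have $|\partial_t^p(\psi_m-\bar\psi_m)|\le2b_m^3$. So for $j=1,2$ we may replace $\bar\psi_m$ by $\psi_m$. The case $j=1$ is then \eqref{S1}. For $j=2$,
\[
\St_m^2\psi_m=E(\sigma_m^2-Y_m^2)(e^{iZ_m}-1)+2a_m\partial_t\psi_m+a_m^2\psi_m .
\]
Since $E|e^{iZ_m}-1|^3\le2EZ_m^2$ and $|\partial_t\psi_m|\le\sigma_m(EZ_m^2)^{1/2}$, its modulus is at most
\[
2b_m^2(2EZ_m^2)^{1/3}+3\sigma_m^2EZ_m^2 .
\]
By H\"older's inequality and \eqref{orth}, the sum over $m$ is at most $C\beta_3^{2/3}z^2$. This proves \eqref{Sj}, and \eqref{leib} gives $|\St^j\bar\Psi|\le C(\varepsilon z^2)^j\Omega$.

By \eqref{S0}, $\sum|\partial_t\bar\psi_m|\le\sqrt D+1$. Also $\sum|\partial_t^p\bar\psi_m|\le1$ for $p\ge2$. Hence $|\partial_t^p\bar\Psi|\le C\Omega$ for $p\le J$, and so $|\St^j\bar\Psi|\le C(1+|t|)^j\Omega$.

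The last assertion follows by telescoping the product, since $|\psi_m-\bar\psi_m|\le2\min(1,|t|)E|Y_m|^d$. \qed

\begin{lemma}\label{low}
(i) The functions $(1-|\psi_m|^2)^{1/2}$ and $\sqrt D$ are even and subadditive in $(t,\tau)$. At the point $(t,0)$ they are at most $|t|\sigma_m$ and $|t|$, respectively.

(ii) If $32\beta_3(t^2+\|\tau\|^2)^2\le|t|^3$, then $D(t,\tau)\ge t^2/6$.
\end{lemma}

\textbf{Proof.} Part (i) follows from Minkowski's inequality and the identity
\[
1-|\psi_m|^2=E(1-\cos Z_m^*)=\tfrac12E|e^{iZ_m^*}-1|^2 .
\]
For (ii), start from $2t=\sum EY_m^*Z_m^*$ and split each expectation at $|Z_m^*|=1$. On $\{|Z_m^*|\le1\}$ we have $Z_m^{*2}\le3(1-\cos Z_m^*)$. On the complement, $|Z_m^*|^{3/2}\le Z_m^{*2}$. The inequalities of Cauchy and H\"older give
\[
2|t|\le\sqrt{6D}+(8\beta_3)^{1/3}\big(2t^2+2\|\tau\|^2\big)^{2/3}\le\sqrt{6D}+|t| .
\]
This proves the lemma. \qed

\begin{lemma}\label{maj}
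Suppose that (R1) holds with $k=3J+2s$ and that $L<\infty$. There are a constant $c_0$ and an admissible function $F$ on $[-T_0,T_0]\times\Pi$, where $T_0=c_0/L$, such that
\[
\Omega\le\big(z^{-2J}+(|t|L\varrho)^{2J}\big)F .
\]
\end{lemma}

\textbf{Proof.} Throughout, $|t|\le T_0$ and $\tau\in\Pi$. In Steps 1 and 2 we fix a type $l$ and call $w_m=v(\xi_{l,m})/B_l^2$ the weight of cell $m$. We have $\sum w_m\le1$, and $w_m\le C\varrho_m^{2/3}$ by \eqref{X2}.

\emph{Step 1: bounds for one cell.} The coordinates of $X_m$ are independent, so $|\psi_m(0,\tau)|^2\le(1+w_m\tau_l^2)^{-1}$. It follows that
\begin{equation}\label{c1}
\omega_m\le(1+w_m\tau_l^2)^{-1/2}+|t|\sigma_m,
\end{equation}
and, by Lemma \ref{low}(i),
\begin{equation}\label{c2}
(1-|\psi_m|^2)^{1/2}\ge2^{-1/2}\min(1,\sqrt{w_m}|\tau_l|)-|t|\sigma_m .
\end{equation}
We also need a square integrable bound. We claim that if $w_m>0$, there is a function $U_m$ of $\tau_l$ alone such that
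\begin{equation}\label{c3}
\omega_m(t,\tau)\le U_m(\tau_l),\qquad\int_{-\pi B_l}^{\pi B_l}U_m^2\,d\tau_l\le C(1+T_0^2b_m^2)w_m^{-1/2}.
\end{equation}

Let $V$ be $Y_m$ or $\bar Y_m$. Let $\mathcal G$ be generated by the coordinates of $\xi_m$ other than the $l$-th, and put $p(j)=P\{\xi_{l,m}=j\}$. Then
\[
\big|\partial_yEe^{iyV+i\langle\tau,X_m\rangle}\big|\le G_V(y,\tau_l):=\Big(E\big|E[Ve^{iyV+i\tau_lX_{l,m}}\mid\mathcal G]\big|^2\Big)^{1/2}.
\]
Apply Parseval's identity conditionally on $\mathcal G$, and then the inequalities of Jensen and H\"older:
\[
\int_{-\pi B_l}^{\pi B_l}G_V^2\,d\tau_l\le2\pi B_l\,E\big[p(\xi_{l,m})V^2\big]\le2\pi B_l\,b_m^2\Big(\sum_jp(j)^4\Big)^{1/3}.
\]
By the Hausdorff--Young inequality,
\[
\Big(\sum_jp(j)^4\Big)^{1/3}\le\frac1{2\pi}\int_{-\pi}^\pi|Ee^{iu\xi_{l,m}}|^{4/3}du\le\frac{C}{B_l\sqrt{w_m}} .
\]
So, by Minkowski's inequality, \eqref{c3} holds for
\[
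U_m=(1+w_m\tau_l^2)^{-1/2}+\int_{-T_0}^{T_0}(G_{Y_m}+G_{\bar Y_m})\,dy .
\]

\emph{Step 2: choice of a scale.} Call a cell \emph{good} if
\[
w_m>0,\qquad b_m\le KL,\qquad\sigma_m^2\le Kw_m .
\]
We have $\sum w_mb_m\le CL$ and $\sum\sigma_m^2=1$. So we can fix $K=K(s,\delta)\ge1$ such that the other cells have total weight at most $\delta/2$. Put
\[
c_0=\frac1{32(1+16sK)^2}.
\]
Then $T_0b_m\le1/4$ for good cells.

Arrange the good cells so that their weights are $w_{(1)}\ge w_{(2)}\ge\cdots$. Call the first $k$ of them the \emph{leading cells} of type $l$. By (R1), $\sum_{i>k}w_{(i)}\ge\delta/2$. Let $N_l$ be the least integer with $\sum_{k<i\le N_l}w_{(i)}\ge\delta/4$, and put $r_l=w_{(N_l)}^{-1/2}\ge1$. Then
\begin{equation}\label{scale}
\sum_{i\ge N_l}w_{(i)}\ge\frac\delta4,\qquad w_{(k)}\ge\frac\delta{4N_l},\qquad \varrho\sqrt{N_l}\ge c .
\end{equation}
The last inequality holds because $\delta/4\le N_l^{1/3}(\sum w_m^{3/2})^{2/3}\le CN_l^{1/3}\varrho^{2/3}$.

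Note that $(2^{-1/2}-1/4)^2>1/5$. Applying \eqref{c2} to the first $N_l$ good cells gives
\begin{equation}\label{Da}
D\ge N_l/5\qquad\text{if }|\tau_l|\ge r_l .
\end{equation}
If $|\tau_l|\ge4\sqrt K|t|$, every good cell satisfies $|t|\sigma_m\le\frac14\min(1,\sqrt{w_m}|\tau_l|)$. Hence $1-|\psi_m|^2\ge\frac15\min(1,w_m\tau_l^2)$. Summing over the good cells with $i\ge N_l$, for which $w_{(i)}r_l^2\le1$, gives
\begin{equation}\label{Db}
D\ge\frac\delta{20}\min(r_l^2,\tau_l^2)\qquad\text{if }|\tau_l|\ge4\sqrt K|t| .
\end{equation}

\emph{Step 3: integrability.} Let $l^*$ be an index for which $|\tau_l|$ is largest. We claim that
\begin{equation}\label{Dc}
D\ge c(t^2+\|\tau\|^2)\qquad\text{if }|\tau_{l^*}|\le\max(r_{l^*},4\sqrt K|t|).
\end{equation}
If $|\tau_{l^*}|\le4\sqrt K|t|$, then $t^2+\|\tau\|^2\le(1+16sK)t^2$ and $\beta_3|t|\le c_0$, so Lemma \ref{low}(ii) applies. In the remaining case \eqref{Db} applies.

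Fix a set $\mathcal I$ of types and fix the coordinates $\tau_l$, $l\in\mathcal I$. In the other variables consider the box
\[
Q=\{|t|\le T_0,\ |\tau_l|\le\min(r_l,\pi B_l)\text{ for }l\notin\mathcal I\}.
\]
Take two points in the same orthant of $Q$ at which $D\le y^2$. Their difference lies in $[-T_0,T_0]\times\Pi$, has zero coordinates in $\mathcal I$, and satisfies the condition in \eqref{Dc}. By Lemma \ref{low}(i), $D\le4y^2$ at this difference. So the two points are at distance at most $Cy$.

It follows that the set $\{D\le y^2\}$ has measure at most $C(1+y)^{s+1}$, both in $Q$ and in each section of $Q$ with $t$ fixed. Therefore the integrals of $e^{-D/4}$ over $Q$ and over these sections are at most $C$, uniformly in the fixed coordinates.

Put $V_l(\tau_l)=N_l^{-1}\sum U_m^2(\tau_l)$, where the sum is over the leading cells of type $l$. By \eqref{c3} and \eqref{scale}, $\int V_l\,d\tau_l\le C$. Let $\mathcal I(\tau)=\{l:|\tau_l|>r_l\}$ and
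\[
F(t,\tau)=Ce^{-D(t,\tau)/4}\prod_{l\in\mathcal I(\tau)}V_l(\tau_l).
\]
On each of the $2^s$ regions $\mathcal I(\tau)=\mathcal I$, integrate first over $Q$ (or its section) and then over the $\tau_l$ with $l\in\mathcal I$. This shows that $F$ is admissible.

\emph{Step 4: the pointwise bound.} Let $|A|\le J$. For each $l\in\mathcal I(\tau)$ choose two leading cells of type $l$, so that all chosen cells are distinct and lie outside $A$. By \eqref{c3} and \eqref{Da}, the two corresponding factors $\omega_m$ have product at most $N_lV_l\le5DV_l$.

Suppose the condition in \eqref{Dc} holds. Applying \eqref{prod} to the remaining cells, we get
\[
(1+D)^J\prod_{m\notin A}\omega_m\le C(1+D)^{J+s}e^{-D/2}\prod_{l\in\mathcal I(\tau)}V_l\le z^{-2J}F,
\]
provided the constant in $F$ is large enough.

Otherwise $l^*\in\mathcal I(\tau)$ and $z\le C|\tau_{l^*}|$. Since $k=3J+2s$, we can choose $2J$ further leading cells of type $l^*$ outside $A$. By \eqref{c1}, \eqref{scale} and \eqref{Da}, each of them satisfies
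\[
\omega_m\le\frac1{\sqrt{w_m}|\tau_{l^*}|}+K|t|L\le C\sqrt{N_{l^*}}\,(z^{-1}+|t|L\varrho)\le C\sqrt D\,(z^{-1}+|t|L\varrho).
\]
Apply \eqref{prod} to the remaining cells again. Since $(1+D)^{2J+s}e^{-D/2}\le Ce^{-D/4}$, the asserted bound follows. \qed

\begin{lemma}\label{inv}
Let $g$ be $J$ times continuously differentiable, with $\St^jg(0)=0$ for $0\le j<J$. Then, for $T>0$ and $\nu=0,1$,
\[
\int_{-T}^T\frac{|g(t)|}{|t|^\nu}dt\le C\sup_{|u|\le\min(1,T)}|\St^Jg(u)|+C\int_{-T}^T\frac{|\St^Jg(u)|}{(1+|u|)^{J+\nu}}du .
\]
\end{lemma}

\textbf{Proof.} Taylor's formula for $e^{t^2/2}g(t)$ gives
\[
g(t)=\int_0^t\frac{(t-u)^{J-1}}{(J-1)!}e^{(u^2-t^2)/2}\,\St^Jg(u)\,du .
\]
So the part $|t|\le1$ is bounded by the first term. For $t>1$, change the order of integration and use, for $u\ge0$,
\[
\int_{\max(1,u)}^\infty(t-u)^{J-1}e^{(u^2-t^2)/2}\frac{dt}{t^\nu}\le\frac2{(1+u)^\nu}\int_0^\infty y^{J-1}e^{-uy-y^2/2}dy\le\frac C{(1+u)^{J+\nu}} .
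\]
The part $t<-1$ is symmetric. \qed

\medskip
We shall use Esseen's smoothing inequality (Feller 1971, Section XVI.3). For $G=\Phi$ or $G=\mathbb W_d$, with transform $\widehat G$, and any $U>0$,
\begin{equation}\label{ess}
\sup_u|P\{W<u\}-G(u)|\le\frac1\pi\int_{-U}^U\frac{|\varphi(t)-\widehat G(t)|}{|t|}dt+\frac{24\sup|G'|}{\pi U}.
\end{equation}

\textbf{Proof of Theorem \ref{BE}.} We may assume $L\le1$. Take $J=1$. By Lemmas \ref{der}(i) and \ref{maj}, for $|t|\le T_0$,
\[
|\St\Psi|\le C\big(L+(1+|t|)t^2L^2\big)F\le CL(1+t^2)F .
\]
Put $g=\varphi-e^{-t^2/2}$, so that $g(0)=0$ and $\St g=\St\varphi$. By (R2), $\Theta\ge c$. Hence \eqref{bart} and Lemma \ref{inv} with $\nu=1$ give
\[
\int_{-T_0}^{T_0}\frac{|g(t)|}{|t|}dt\le CL .
\]
It remains to apply \eqref{ess} with $U=T_0=c_0/L$. \qed

\medskip
\textbf{Proof of Theorem \ref{sharp}.} Let $N=\lceil\rho^{-2}\rceil$, which we may assume is at least 16. In both examples below $\xi_m$ is Poisson with mean $np_m$, and $p_m\le1/N$. So the schemes are regular by Lemma \ref{lc}, whose proof is independent of this section. Also $\varrho_{3,1}\le C(n^{-1/2}+\sum p_m^{3/2})\le C\rho$.

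\emph{The case $\beta\le\rho$.} Put $h=\lceil(\rho/\beta)^{2/3}\rceil$, $Q=Nh^3\asymp\beta^{-2}$ and $n=Q^2$. Take $Q$ light cells with $np_m=1$ and $f_m(y)=y$. Take $N$ heavy cells with $np_m=\lambda:=(n-Q)/N$, and for these let $f_m(y)\in\{0,\dots,h-1\}$ be the residue of $y$ modulo $h$. Then $R\equiv n\pmod h$.

We have $|\gamma_1|\le(Q+Nh\sqrt\lambda)/n$. Hence $|\gamma_1|\le1/2$ and $|\gamma_1|\sqrt\lambda\le2h$. It follows that
\[
Q/4\le\sigma^2\le Q+Nh^2\le2Q,\qquad\sum_mE|g_m(\xi_m)|^3\le C(Q+Nh^3)=2CQ .
\]
Thus $\beta_3\le C\beta$ and $h/\sigma\asymp\beta^{1/3}\rho^{2/3}\ge\beta$.

\emph{The case $\beta>\rho$.} Take $n=N$ and $N$ equiprobable cells. Put $h=1$ and $Q=\lceil\beta^{-2}\rceil\le N$. Let $f_m(y)=I\{y=0\}$ for $m\le Q$, and $f_m=0$ otherwise. Then $|\gamma_1|\le Q/N$, $\sigma^2\asymp Q$ and $\sum E|g_m(\xi_m)|^3\le CQ$. Thus $\beta_3\le C\beta$ and $h/\sigma\asymp\beta\ge\beta^{1/3}\rho^{2/3}$.

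In both cases Theorem \ref{BE} gives $P\{|W|\le1\}\ge1/2$ when $c$ is small. On this event $R$ takes at most $2\sigma/h+1$ values, so one of them has probability at least $ch/\sigma$. \qed

\medskip
The three theorems on expansions follow from one lemma.

\begin{lemma}\label{com}
Let $J=3(d-2)$, $\beta_d\le1$ and $\beta_d\le\theta\le2$. Suppose that $\Theta\ge c$, $T\ge c$ and $e^{-T^2/64}\le C\theta$. Suppose also that $\Omega\le(z^{-2J}+\theta)F$ on $[-T,T]\times\Pi$, with $F$ admissible. Then \eqref{int} holds, and so does \eqref{loc} in the lattice case, with $C\theta$ in place of $C\beta_d$. Moreover $|\mu_j|\le C(\beta_d^{j/J}+\theta)$ for $1\le j<J$.
\end{lemma}

\textbf{Proof.} By Lemma \ref{der}(ii) and \eqref{bart}, for $|t|\le T$ and $1\le j\le J$,
\[
|\St^j\bar\varphi(t)|\le C\big(\beta_d^{j/J}+\theta(1+|t|)^j\big)\int_\Pi F\,d\tau,
\]
\[
|\varphi(t)-\bar\varphi(t)|\le C\beta_d\min(1,|t|)\int_\Pi F\,d\tau .
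\]
Taking $t=0$ gives the bound on $\mu_j$. By \eqref{match}, Lemma \ref{inv} applies to $\bar\varphi-\widehat{\mathbb W}_d$. We obtain
\begin{equation}\label{L1}
\int_{-T}^T|\varphi-\widehat{\mathbb W}_d|\Big(1+\frac1{|t|}\Big)dt\le C\theta .
\end{equation}
The $\mu_j$ are bounded, so $\sup|\mathbb W_d'|\le C$ and
\begin{equation}\label{tail}
\int_{|t|\ge T/4}|\widehat{\mathbb W}_d|\,dt\le Ce^{-T^2/64}\le C\theta .
\end{equation}
Now \eqref{ess} with $U=\beta_d^{-1}$ gives \eqref{int}.

In the lattice case put $a=\pi\sigma/h$. The inversion formula
\[
\frac\sigma hP\{R=y\}=\frac1{2\pi}\int_{-a}^ae^{-itu_y}\varphi(t)\,dt
\]
and \eqref{L1} bound the left side of \eqref{loc} by
\[
C\theta+\bar\chi(T,a)+\int_{|t|\ge\min(a,T)}|\widehat{\mathbb W}_d|\,dt .
\]
If $a\ge T/4$, we finish by \eqref{tail}.

Let $a<T/4$. The last integral is at most $C$, so it suffices to show that $\theta\ge c$. For $T<4$ this follows from the hypothesis. Let $T\ge4$. The function $|\varphi|$ has period $2a$, and some multiple $t_0$ of $2a$ lies in $[T/2,T]$. By \eqref{L1} and \eqref{tail},
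\[
\int_{-1}^0|\widehat{\mathbb W}_d|\,dt\le C\theta+\int_{-1}^0|\varphi|\,dt=C\theta+\int_{t_0-1}^{t_0}|\varphi|\,dt\le C\theta .
\]
The left side is at least $c$, since $\widehat{\mathbb W}_d(0)=1$ and $|\widehat{\mathbb W}_d'|\le C$. \qed

\medskip
\textbf{Proof of Theorems \ref{EW} and \ref{LOC}.} Take $c_0$ from Lemma \ref{maj}, so that $T\le T_0$. For $|t|\le T$ we have $|t|L\varrho\le\sqrt L$. So, by \eqref{eps}, $(|t|L\varrho)^{2J}\le L^J\le C\beta_d$. By \eqref{T} and \eqref{eps}, $T\ge c\beta_d^{-1/(2J)}$. Finally, $\Theta\ge c$ by (R2). Hence Lemma \ref{com} applies with $\theta=\beta_d$. \qed

\medskip
\textbf{Proof of Theorem \ref{GEN}.} For an integer r.v.\ $\xi$ we have $8E|\xi-E\xi|^3\ge E|\xi^*|^3\ge2\var\xi$. So $B_l\varrho_{3,l}\ge1/4$ and $T_l<\pi$. For small $c_1$ it follows that $B_l\ge1$ and $M\ge1$. Put $\theta=\beta_d+\mathcal E$. Then $\mathbf T\ge c$, and $e^{-\mathbf T^2/64}\le C\theta$ by \eqref{eps}.

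Let $|t|\le\mathbf T$ and $\Pi_0=\prod_l[-B_lT_l,B_lT_l]$. For $\tau\in\Pi_0$,
\[
\sum_mE|Z_m|^3\le(s+1)^2\Big(|t|^3\beta_3+\sum_l|\tau_l|^3\varrho_{3,l}\Big)\le\frac{t^2+\|\tau\|^2}2 .
\]
Since $1-\cos y\ge y^2/2-|y|^3/6$, this gives $D\ge(t^2+\|\tau\|^2)/3$.

For $\tau\in\Pi\setminus\Pi_0$ we have $D(0,\tau)\ge M$. By Lemma \ref{low}(i), $D(t,\tau)\ge(\sqrt M-|t|)^2\ge M/4$.

By \eqref{prod}, $\Omega\le Ce^{-D/4}$. So the function $F$ equal to $z^{2J}\Omega$ for $\tau\in\Pi_0$, and to $\Omega/\mathcal E$ otherwise, is admissible. It satisfies $\Omega\le(z^{-2J}+\theta)F$.

It remains to bound $\Theta=\int_\Pi\Psi(0,\tau)\,d\tau$ from below. The integral over $\Pi\setminus\Pi_0$ is at most $C(s)\mathcal E$ in modulus. The box $\Pi_0$ contains a ball about the origin of radius $c(s)/c_1$. On $\Pi_0$ we have $|\Psi(0,\tau)|\le e^{-\|\tau\|^2/6}$. Comparing the factors of $\Psi$ with Gaussian factors gives
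\[
|\Psi(0,\tau)-e^{-\|\tau\|^2/2}|\le C(s)c_1\|\tau\|^3 .
\]
So $\Theta\ge1$ when $c_1(s)$ is small, and Lemma \ref{com} applies. \qed

\section{Applications}

We first give a simple test for regularity. An integer r.v.\ with probabilities $p(j)$ is \emph{log-concave} if its support is an interval and $p(j)^2\ge p(j-1)p(j+1)$ for all $j$. Poisson, binomial and geometric r.v.s are log-concave.

\begin{lemma}\label{lc}
Let all $\xi_{l,m}$ be log-concave, $n=E\zeta$ and $B_l\ge1$. Suppose that, for some $\kappa>0$,
\[
\sum_{m\in A}\var\xi_{l,m}\le(1-\kappa)B_l^2\qquad\text{for all }l\text{ and all }|A|\le k .
\]
Then the GUM is $(k,c\kappa)$-regular, where $c$ is an absolute constant.
\end{lemma}

The ingredients of the proof are standard. Sharper relations between variance, entropy and the largest probability are given by Bobkov et al.\ (2022).

\medskip
\textbf{Proof.} Let $\xi$ be an integer r.v.\ with ch.f.\ $\phi$. Keeping only the terms $\xi^*=\pm1$ in $1-|\phi(u)|^2=E(1-\cos u\xi^*)$, we get
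\begin{equation}\label{adj}
v(\xi)\ge4\pi^{-2}\sum_jp(j)p(j+1).
\end{equation}

Now let $\xi$ be log-concave, shifted so that its mode is $0$. For (R1) it suffices to show that $v(\xi)\ge c\var\xi$. Put $q=p(0)$, $q'=\max(p(-1),p(1))$ and $j_0=\lceil2/q\rceil$. Unimodality gives $p(\pm j_0)\le q/2$. By log-concavity, $p(\pm(j+j_0))\le p(\pm j)/2$ for $j\ge0$. Therefore $\var\xi\le E\xi^2\le Cq'/q^3$.

If $q>1/4$, the claim follows from \eqref{adj}. Let $q\le1/4$. Summation by parts gives $|\phi(u)|\le\pi q/|u|$ for $|u|\le\pi$. So $|\phi(u)|^{-2}-1\ge cu^2/q^2$ when $|u|\ge2\pi q$. If $0<|u|<2\pi q$, choose an integer $j$ with $2\pi q\le j|u|\le4\pi q$. Then
\[
3/4\le1-|\phi(ju)|^2\le j^2(1-|\phi(u)|^2),
\]
which gives the same bound. Hence $v(\xi)\ge c/q^2\ge c\var\xi$.

For (R2), recall that log-concavity is preserved by convolutions and limits. So $\zeta_l$ is log-concave. Let $\mathcal H$ be its entropy. Jensen's inequality for the piecewise linear extension of $j\mapsto\ln P\{\zeta_l=j\}$ gives $P\{\zeta_l=E\zeta_l\}\ge e^{-\mathcal H}$. Now $\mathcal H$ is the differential entropy of $\zeta_l$ plus an independent uniform r.v.\ on $[0,1]$. The normal law maximizes entropy for a given variance, so $e^{2\mathcal H}\le2\pi e(B_l^2+1/12)$. Thus $B_lP\{\zeta_l=n_l\}\ge1/5$. \qed

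\subsection{Multinomial schemes with finitely or infinitely many cells}

Here $\xi_{l,m}$ is Poisson with mean $n_lp_{l,m}$, where $\sum_mp_{l,m}=1$. A Poisson r.v.\ with mean $\lambda$ satisfies $E|\xi-\lambda|^d\le C(\lambda+\lambda^{d/2})$. So Theorem \ref{BE} and Lemma \ref{lc} give the following result.

\begin{theorem}\label{mult}
Suppose that, for each type, any $2s+3$ cells have total probability at most $1-\kappa$, where $\kappa>0$. Then
\[
\Delta\le C(s,\kappa)\Big(\beta_3+\beta_3^{1/3}\max_l\Big(n_l^{-1/2}+\sum_mp_{l,m}^{3/2}\Big)^{2/3}\Big).
\]
\end{theorem}

Theorem 5.2 of Mirakhmedov (2026) has the bound $C(\beta_3+\max_l(n_l^{-1/2}+P_l^{1/2}))$, where $P_l=\sum_mp_{l,m}^2$. It assumes $P_l\le c/\ln n_l$. Since $\sum_mp_{l,m}^{3/2}\le P_l^{1/2}$, Theorem \ref{mult} implies that bound without this assumption. Indeed, either all $P_l$ are small enough for us to take $\kappa=1/2$, or that bound is trivial.

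\medskip
\textbf{Example 5.1.1.} Let $s=1$, let there be $N$ cells, and suppose that $\lambda_m=np_m\ge1$ for all $m$. Suppose that any five cells have total probability at most $1-\kappa$. For Pearson's statistic $R=\sum(\eta_m-\lambda_m)^2/\lambda_m$ we have
\[
\Lambda=N,\qquad\gamma_1=N/n,\qquad\sigma^2=2N+\sum_m\lambda_m^{-1}-N^2/n\ge2N .
\]
Hence $b_m\le C(N^{-1/2}+\sqrt{Np_m/n})$ and $\varrho_m\le Cp_m^{3/2}$. Since $N\le n$, the bound $\Delta\le CL$ gives
\[
\Delta\le C(\kappa)\Big(\frac1{\sqrt N}+\sqrt{\frac Nn}\sum_mp_m^{3/2}\Big).
\]
For $n\ge N^2$ this is $O(N^{-1/2})$, even if $p_1=1/2$ and however large $n$ is.

\medskip
\textbf{Example 5.1.2.} Let $s=1$, and let the probabilities be fixed, with $p_m\asymp m^{-1/\alpha}$ and $0<\alpha<1$. For a fixed $r\ge1$, let $R=\nu_r$ be the number of cells that contain exactly $r$ particles.

\begin{theorem}
In this example, for every $d\ge3$, as $n\to\infty$,
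\[
\sup_{y\in\mathbb Z}\big|\sigma P\{\nu_r=y\}-\mathbb W_d'(u_y)\big|=O\big(n^{-\alpha(d-2)/2}+n^{-(1-\alpha)d/2}\big).
\]
The same holds with the untruncated coefficients $\mu_j=EH_j(W)$.
\end{theorem}

\textbf{Proof.} The constants here may depend on $(p_m)$, $r$ and $d$. The support is infinite, so by Lemma \ref{lc} the scheme is $(k,\delta_k)$-regular for every $k$, uniformly in $n$. Put $\lambda_m=np_m$.

Both $P\{\xi_m=r\}$ and $|\cov(I\{\xi_m=r\},\xi_m)|$ are at most $C\min(1,\lambda_m)$, and $\sum\min(1,\lambda_m)\le Cn^\alpha$. Hence $\sigma^2\le Cn^\alpha$ and $|\gamma_1|\le Cn^{\alpha-1}$. The cells with $n^\alpha<m\le2n^\alpha$ have $\lambda_m\asymp1$. Each of them contributes at least $c$ to $\sigma^2$, because $I\{y=r\}$ is not affine on $\{r,r+1,r+2\}$. Therefore $\sigma^2\asymp n^\alpha$ and, for $3\le j\le J$,
\[
\beta_j\le C\sigma^{-j}\big(n^\alpha+|\gamma_1|^jn^{j/2}\big)\le C\big(n^{-\alpha(j-2)/2}+n^{-(1-\alpha)j/2}\big).
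\]

Up to an additive constant, $Z_m=(t/\sigma)I\{\xi_m=r\}+u\xi_m$ for some real $u$. For the same cells and $|t|\le\pi\sigma$, the pairs of values $(r,r+1)$ and $(r+1,r+2)$ give
\[
1-|\psi_m|^2\ge c\big(|e^{i(u-t/\sigma)}-1|^2+|e^{iu}-1|^2\big)\ge ct^2/\sigma^2 .
\]
By \eqref{bart}, $|\varphi(t)|\le C\sqrt n\,e^{-ct^2}$ in this range. By \eqref{T}, $T$ grows at least as a power of $n$. So $\bar\chi(T,\pi\sigma)$ decreases faster than any power of $n$. Theorem \ref{LOC} and Remark 3.2 complete the proof. \qed

\subsection{Models with identically distributed cells}

Let $s=1$, $n=E\zeta$, and let there be $N\ge2k$ identically distributed cells. If their law is log-concave and $B_1\ge1$, the model is $(k,\delta)$-regular with an absolute $\delta$. No relation between $\ln B_1$ and $N$ is needed. This covers sampling without replacement from strata of equal size, and random coverage of a circle.

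In the coverage model $\xi_m$ is geometric, $P\{\xi_m=j\}=qp^{j-1}$ for $j\ge1$, with $q=1-p=N/n$. Here $\varrho\le\varrho_{4,1}^{1/2}\le C(Np)^{-1/2}$. So, for $N\ge10$ and $Np\ge1$,
\[
\Delta\le C\big(\beta_3+\beta_3^{1/3}(Np)^{-1/3}\big).
\]
This removes the term $(Npq^2)^{-1/2}$ and the exponential term that appear in Theorems 5.22 and 5.25 of Mirakhmedov (2026).

For random forests and random permutations, $\xi_m$ has a shifted Borel law and a logarithmic law, respectively. Suppose that $n/N$ is bounded, and let the constants depend on this bound. Then the product of the first two probabilities and $E|\xi_m-E\xi_m|^3$ are both of the order of $\var\xi_m$. So \eqref{adj} gives (R1), and $\varrho_{3,1}\le C/B_1$. By (R1), $|\Psi(0,\tau)|^2\le(1+\delta^2\tau^4/2)^{-1}$ on $\Pi$. By dominated convergence, $\Theta\to\sqrt{2\pi}$ as $B_1\to\infty$. Hence these models are regular once $B_1$ is large. When $n/N\to\infty$ we do not claim uniform regularity for them, but Theorem \ref{GEN} remains available under its own conditions.

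\end{document}
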